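# Permutation Schedules on Gradient-based Optimization: An Exact Minimax Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. permute the coordinates of the iterate between gradient steps and argue that the convergence rate is preserved. This suggests a sharper question: *How much faster can an optimizer become when its permutations are chosen as well as possible?* We answer it exactly for linear steps on the zero-sum subspace. Let $\rho$ be the root mean square of the singular values of the step $M$. In every dimension $D$, some schedule of permutations improves the $T$-step contraction bound from $\|M\|^T$ to $\sqrt{eT}\,\|M\|\rho^{T-1}$. Conversely, for any prescribed singular values, we construct a step on which no schedule beats the rate $\rho$. For fixed $T$ and $D\to\infty$, the minimax contraction factor converges to the square root of the upper edge of a free multiplicative convolution power. Plain gradient descent on random least squares attains this worst case. For general linear steps, the rate barrier persists for order $D/\log D$ iterations, even when the iterates trigger the permutations.

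## 1 Introduction

Randomization can change the complexity of optimization. For nonsmooth nonconvex objectives it is necessary for dimension-free guarantees [2], and its advantage is exponential [3]. Permutations usually enter an optimizer through the order of coordinate updates [4] or of data points. For data order, Rajput et al. compared random and optimal choices [5].

Zhang et al. [1] permute the iterate itself. Their Theorem 4.5 uses the fact that a permutation has norm one to conclude that the contraction factor does not deteriorate. For a linear step $M$, this gives the bound $\|M\|^T$. In the other direction, determinants show that no schedule beats the geometric mean of the singular values. These two rates can be 1 and 0.

Permutations are also known to accelerate diffusion and Markov chains [6, 7]. The closest result is due to Bordenave, Qiu and Zhang [8]. They bound the second eigenvalue of a sparse doubly stochastic matrix, composed with one random permutation, by essentially the larger of $\rho$ and its largest entry. Their bound on powers has a dimension-dependent prefactor. Bordenave and Zhu [9] prove a lower bound for the directed configuration model. These results concern typical random choices. We study time-varying schedules, and our lower bounds must hold for all $(D!)^T$ of them at once.

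*Our Contributions*:

1. **Limitation of All Schedules (Theorem 3.1).** On a generic step with given singular values, no schedule contracts better than a product of freely independent steps. The same holds for plain gradient descent when the spectrum has nonnegative free cumulants.

2. **Long Horizons and Feedback (Theorem 3.3).** No schedule attains the rate $(1-\varepsilon)\rho$ within order $\varepsilon^3\rho^4D/\log D$ iterations. The barrier survives order $D$ bits of feedback from the iterates.

3. **A Dimension-free Schedule (Theorem 4.4).** For every matrix in every dimension, some schedule does at least as well as the free product.

4. **The Exact Minimax Value (Theorem 4.5).** The upper and lower bounds coincide as $D\to\infty$, for every $T$.

The upper bound adapts the random-swap method of Marcus, Spielman and Srivastava [11] from sums to products. It uses their root bound [12] and an exterior-power averaging argument from [13, 14]. The freeness computation in Theorem 3.1 extends one of Haagerup and Larsen for powers [18]. Theorem 3.3 combines volume growth, as in Newman's work on independent products [19], with sequential conditioning in the style of Bolthausen [20].

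Appendices A and B contain the proofs.

## 2 Preliminaries

We consider

$$\min_{x\in V}\ \tfrac12x^\top Ax,\qquad V=\Big\{x\in\mathbb R^D:\sum_i x_i=0\Big\},\qquad n=\dim V=D-1.$$

A permutation displaces any minimizer that it does not fix. We therefore place the minimizer at a constant vector and remove the constant direction, as in consensus and diffusion problems. Some restriction is also needed for a gain: on a permutation-invariant objective, gradient descent commutes with every permutation. All matrices below act on $V$.

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $\sigma=(\sigma_1,\dots,\sigma_n)$ | Singular values of the step $M$ |
| $\mu_\sigma$ | The law $\frac1n\sum_i\delta_{\sigma_i^2}$ |
| $\rho$ | The root mean square $(\frac1n\sum_i\sigma_i^2)^{1/2}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $\boxtimes$ | Free multiplicative convolution [15] |

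**Assumption 2.1.** One step of the optimizer is a linear map $M:V\to V$.

Gradient descent has the symmetric step $M=I-\eta A$, and preconditioned descent has $M=I-HA$. Every strict contraction arises from a descent method of the second kind: take $A=I$ and $H=I-M$, so that $H+H^\top\succ0$.

**Definition 2.1** (*Schedule*). A schedule is a sequence $P_1,\dots,P_T$ of coordinate permutations. It produces $x_t=P_tMx_{t-1}$, so $x_T=Wx_0$ with $W=P_TM\cdots P_1M$.

**Definition 2.2** (*Minimax Contraction Factor*). Set

$$\mathcal V_T(\sigma)=\max_M\ \min_{P_1,\dots,P_T}\|W\|,$$

where $M$ ranges over the matrices with singular values $\sigma$.

**Definition 2.3** (*Free Edge*). For a compactly supported law $\mu$ on $[0,\infty)$, set

$$\Lambda_T(\mu)=\big(\max\operatorname{supp}\mu^{\boxtimes T}\big)^{1/2}.$$

If $h_1,\dots,h_T$ are free self-adjoint operators whose squares have law $\mu$, then $(h_T\cdots h_1)^*(h_T\cdots h_1)$ has law $\mu^{\boxtimes T}$. Thus $\Lambda_T(\mu)=\|h_T\cdots h_1\|$.

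**Definition 2.4** (*Reciprocal S-transform*). Let $\nu\ne\delta_0$ be a finitely supported law on $[0,\infty)$, and let $w>0$. Let $X_\nu(w)$ be the unique $x>\max\operatorname{supp}\nu$ with

$$\int\frac{b}{x-b}\,d\nu(b)=w,\qquad\text{and set}\qquad S_\nu(w)=\frac{w}{1+w}X_\nu(w).$$

Both are zero for $\nu=\delta_0$. For a matrix or polynomial, these symbols refer to the empirical law of its eigenvalues or roots.

**Definition 2.5** (*Feedback Rule*). A feedback rule chooses its schedule using $M$, the iterates, and a random seed independent of $x_0$. It has *at most $m$ outcomes* if, for each seed, at most $m$ schedules of length $T$ occur as $x_0$ varies.

The trigger of [1] decides at each step whether to apply a random permutation. It has at most $2^T$ outcomes.

## 3 The Limitation of Permutation Schedules

Throughout, $U$ and $O$ are independent Haar orthogonal maps of $V$, and $\Sigma=\operatorname{diag}(\sigma)$ in a fixed orthonormal basis.

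**Theorem 3.1** (*No Schedule Beats the Free Product*). *Let the lists $\sigma=\sigma^{(n)}$ be uniformly bounded, with $\mu_\sigma\to\mu$ weakly. Consider either of the following steps.*

1. *$M=U\Sigma O$.*
2. *$M=O^\top\operatorname{diag}(\lambda)O$, where $|\lambda_i|=\sigma_i$ and the empirical law of $\lambda$ converges to a law whose free cumulants are all nonnegative.*

*Then for every fixed $T$ and $\delta>0$, with probability tending to one,*

$$\min_{P_1,\dots,P_T}\|W\|\ge\Lambda_T(\mu)-\delta.$$

The second case concerns plain gradient descent. There a schedule can correlate successive steps, for example by fixing many coordinates. Because permutation matrices have nonnegative traces, these correlations can only increase the limiting moments of $W^\top W$.

To let $T$ grow almost linearly with $D$, we follow the volume spanned by many trajectories. For the rest of this section, let $\sigma\in[0,1]^n$, $0<\varepsilon<1$ and

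$$K=\lfloor\varepsilon n\rho^2/10\rfloor.$$

**Lemma 3.2** (*Volume Bound*). *Let $M=U\Sigma O$, $1\le T\le K$ and $b=\lfloor K/T\rfloor$. Fix any orthogonal maps $P_1,\dots,P_T$. With probability at least $1-e^{-\varepsilon K^2/2}$, the $b$ largest singular values of $W$ satisfy*

$$\prod_{i=1}^b\sigma_i(W)\ge\big((1-\varepsilon)\rho\big)^{bT}.\tag{1}$$

**Theorem 3.3** (*Long Horizons and Feedback*). *Let $\mathcal P$ be any set of $N$ orthogonal maps, and put*

$$T_*=\min\Big\{K,\ \frac{\varepsilon K^2}{2\log(2N)}\Big\}.$$

*There is a matrix $M$ with singular values $\sigma$ such that the following hold for every integer $1\le T\le T_*$.*

1. *Every schedule drawn from $\mathcal P$ has $\|W\|\ge((1-\varepsilon)\rho)^T$.*
2. *Let $x_0\sim\mathcal N(0,I/n)$. Every feedback rule over $\mathcal P$ with at most $e^{\varepsilon K/4}$ outcomes satisfies, with probability at least $1-e^{-\varepsilon K/4}$,*

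$$\|x_T\|\ge\frac{\rho}{11}\sqrt{\frac\varepsilon T}\,\big((1-\varepsilon)^2\rho\big)^T.$$

For permutations, with $\varepsilon$ and $\rho$ fixed, we have $T_*\sim\varepsilon^3\rho^4D/(200\log D)$. Since $2\cdot D!\ge2^D$ and $K\le D/10$, we also have $2^{T_*}\le e^{\varepsilon K/4}$. Part 2 therefore covers the trigger of [1] throughout this range.

The theorem also applies beyond permutations. No family of $e^{o(D^2)}$ orthogonal maps, fixed before $M$, has a better dimension-free rate.

## 4 Theoretical Analyses on Optimal Permutation Schedules

We now show that the barrier is attained. We use two published results on polynomials.

**Lemma 4.1** (*Interlacing*, [10, Section 4]). *Let $\varphi_0,\varphi_1$ be monic of the same degree, and suppose all their convex combinations are real-rooted. Then the largest root of each convex combination is at least the smaller of the largest roots of $\varphi_0$ and $\varphi_1$.*

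**Lemma 4.2** (*Finite Multiplicative Convolution*, [12]). *Let $\varphi=\sum_k(-1)^ka_kx^{n-k}$ and $\chi=\sum_k(-1)^kb_kx^{n-k}$ be monic of degree $n$ with positive roots. Then*

$$\varphi\boxtimes_n\chi=\sum_{k=0}^n(-1)^k\frac{a_kb_k}{\binom nk}x^{n-k}$$

*has positive roots, and $S_{\varphi\boxtimes_n\chi}(w)\le S_\varphi(w)S_\chi(w)$ for every $w>0$.*

The next lemma realizes this inequality with a single permutation.

**Lemma 4.3** (*One Step*). *For all $B,C\succeq0$ and $w>0$, some permutation $P$ satisfies*

$$S_{C^{1/2}PBP^\top C^{1/2}}(w)\le S_C(w)S_B(w).$$

**Theorem 4.4** (*A Dimension-free Schedule*). *For every $D\ge2$, every $M$ and every $w>0$, there is an infinite schedule such that, for all $T\ge1$,*

$$\|P_TM\cdots P_1M\|^2\le(1+1/w)\,S_{\mu_\sigma}(w)^T.\tag{2}$$

*Consequently, for every $T$,*

$$\min_{P_1,\dots,P_T}\|W\|\le\Lambda_T(\mu_\sigma)\qquad\text{and}\qquad\min_{P_1,\dots,P_T}\|W\|\le\sqrt{eT}\,\|M\|\rho^{T-1}.\tag{3}$$

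The theorem needs no symmetry, sparsity or bound on the entries of $M$. Together with Theorem 3.1, it gives the main result.

**Theorem 4.5** (*The Exact Minimax Value*). *Suppose $\mu_{\sigma^{(n)}}\to\mu$ weakly and $\max_i(\sigma_i^{(n)})^2\to\max\operatorname{supp}\mu<\infty$. Then for every $T$,*

$$\lim_{n\to\infty}\mathcal V_T(\sigma^{(n)})=\Lambda_T(\mu).$$

*In either model of Theorem 3.1, the contraction factor of the best schedule converges in probability to this value.*

Kargin [21] proved that $\Lambda_T(\mu)^2\sim evT\rho^{2T}$ as $T\to\infty$, when $\mu$ has mean $\rho^2$ and variance $v\rho^4>0$. The factor $\sqrt T$ in (3) is therefore necessary.

Repeating a fixed list $\sigma$ in Theorem 4.5, and using (2) and inequality (B2) below, gives the formula

$$\Lambda_T(\mu_\sigma)^2=\inf_{w>0}(1+1/w)S_{\mu_\sigma}(w)^T.\tag{4}$$

## 5 Worked Examples

**Two singular values.** Let a rational fraction $\alpha\in(0,1)$ of the singular values equal 1, and let the rest equal 0. Then $S(w)=(\alpha+w)/(1+w)$. If $T(1-\alpha)>1$, the infimum in (4) is attained at $w=\alpha/(T(1-\alpha)-1)$, which gives

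$$\Lambda_T^2=(1-\alpha)\alpha^{T-1}\frac{T^T}{(T-1)^{T-1}}.$$

**Table 2: Limiting value of $\Vert W\Vert$ on the worst step, for $\alpha=1/2$**

| Operation between steps | $T=4$ | $T=10$ | $T=20$ |
|---|---|---|---|
| None | 1 | 1 | 1 |
| Independent uniform permutations | 1 | 1 | 1 |
| Best permutations | 0.770 | 0.159 | 0.00711 |
| Best orthogonal maps | 0 | 0 | 0 |

For the second row, let $M$ project onto the vectors of $V$ supported on the first $n/2+1$ coordinates. With probability tending to one, some two coordinates $i,j$ stay in this set for all $T$ steps, and then $e_i-e_j$ keeps its norm. For the last row, rotate the range of $M$ into its kernel.

Independent uniform permutations do attain the rate $\rho$ in mean square from each fixed start, since $\mathbb E[P^\top M^\top MP]=\rho^2I$. By Section 3, this exponential rate is already optimal in the worst case. A well-chosen schedule attains it from all starts at once, with no dependence on $D$.

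**Least squares.** Let $A=\frac1m\sum_{i=1}^ma_ia_i^\top$, with independent standard Gaussian vectors $a_i\in V$ and $n/m\to r\in(0,1)$. Run gradient descent with unit step size.

The eigenbasis of $A$ is Haar distributed, and its spectrum converges to the Marchenko–Pastur law without outliers. The limiting free cumulants of $-M=A-I$ are $0,r,r^2,\dots$. The sign of $M$ does not affect $\|W\|$, so Theorem 4.5 applies, and

$$\Lambda_T\sim\sqrt{e(1+r)T}\;r^{T/2}.$$

The best permutations thus improve the rate from $r+2\sqrt r$ to exactly $\sqrt r$.

## 6 Conclusion

For linear steps, the rate guarantee of [1] improves from the largest singular value to the root mean square, and no further in a dimension-free sense. The exact $T$-step value is $\Lambda_T$.

For plain gradient descent, our matching lower bound requires nonnegative free cumulants and a fixed horizon. We do not settle other symmetric spectra, horizons beyond order $D/\log D$, unlimited feedback, or nonlinear methods such as ADAM. We make no running-time claim for finding the schedule.

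## Appendix A

### Proof of Theorem 3.1

Fix $k\ge1$. Write $F=\frac1n\operatorname{tr}(W^\top W)^k$, and let $m_k$ be the $k$th moment of $\mu^{\boxtimes T}$. We first prove

$$\liminf_{n\to\infty}\ \min_{P_1,\dots,P_T}\mathbb EF\ge m_k.\tag{A1}$$

Take minimizing schedules along a subsequence attaining the lower limit. Pass to a further subsequence on which the normalized trace of every word in the diagonal matrix, the $P_t$ and their transposes converges.

Independent Haar orthogonal matrices and a bounded deterministic family with such a limit are asymptotically free [16]. We may therefore compute $\lim\mathbb EF$ in a tracial probability space with trace $\tau$ and three free subalgebras. Two are generated by Haar unitaries $u$ and $o$. The third contains the limit of the diagonal matrix and the limits $p_t$ of the $P_t$.

Up to unitary factors at its ends, the limit of $W$ has the form

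$$h\,v_{T-1}\,h\cdots v_1\,h.$$

In case 1, $h$ is the limit of $\Sigma$ and $v_t=op_tu$. In case 2, $h$ is the limit of $M$ and $v_t=p_t$. Put

$$g_1=1,\qquad g_t=v_{t-1}\cdots v_1,\qquad h_t=g_t^*hg_t.$$

The product above equals $g_Th_T\cdots h_1$. Hence

$$\lim\mathbb EF=\tau\big((h_1\cdots h_Th_T\cdots h_1)^k\big).\tag{A2}$$

*Case 1.* We show that the $h_t$ are free, so that (A2) equals $m_k$. Let $a_1,\dots,a_r$ be polynomials in $h$ with trace zero, and let $t_i\ne t_{i+1}$. Consider

$$g_{t_1}^*a_1(g_{t_1}g_{t_2}^*)a_2\cdots(g_{t_{r-1}}g_{t_r}^*)a_rg_{t_r}.$$

Each parenthesis is a nonempty product of factors $op_tu$, or the adjoint of such a product. The two outer factors have the same form or equal 1.

Split each $p_t$ into its trace and its centered part. Every resulting term is a scalar multiple of a product of centered elements in which neighbors belong to different free subalgebras. Its trace is zero, which proves freeness.

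*Case 2.* Here $h$ is free from the algebra generated by the $p_t$. Write (A2) as $\tau(h_{c(1)}\cdots h_{c(\ell)})$ with $\ell=2kT$. Put $z_i=g_{c(i)}g_{c(i+1)}^*$, with indices modulo $\ell$. The mixed-moment formula [15, Theorem 14.4] gives

$$\tau(hz_1\cdots hz_\ell)=\sum_{\pi\in NC(\ell)}\ \prod_{E\in\pi}\kappa_{|E|}(h)\prod_{E'\in\operatorname{Kr}(\pi)}\tau\Big(\prod_{i\in E'}z_i\Big).\tag{A3}$$

Here $NC(\ell)$ is the set of noncrossing partitions, $\kappa_j$ is the $j$th free cumulant, and $\operatorname{Kr}$ is the Kreweras complement. The inner products are taken in increasing order.

A permutation with $f$ fixed points has normalized trace $(f-1)/n$ on $V$. Every word in the $p_t$ and their adjoints therefore has nonnegative trace. So every term in (A3) is nonnegative.

Keep only the partitions $\pi$ for which $c$ is constant on each block. If $j$ follows $i$ cyclically in a block of $\operatorname{Kr}(\pi)$, then $i+1$ and $j$ share a block of $\pi$, so $c(i+1)=c(j)$. Each product $\prod_{i\in E'}z_i$ thus telescopes to 1. The retained sum is exactly the cumulant expansion of (A2) for free copies of $h$, and it equals $m_k$. This proves (A1).

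*All schedules at once.* As a function of $(U,O)$, the quantity $F$ is $C/\sqrt n$-Lipschitz in Frobenius norm. The constant $C$ depends only on $k$, $T$ and the bound on $\sigma$.

An $L$-Lipschitz function on $SO(n)^2$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-cn\zeta^2/L^2}$, for an absolute $c>0$ [17, Chapter 5]. Multiplying $U$ or $O$ by a fixed reflection changes $(W^\top W)^k$ by a matrix of bounded rank and norm, and so changes $F$ by $O(1/n)$. Thus, for fixed $\zeta>0$,

$$\Pr(F<m_k-\zeta)\le e^{-\Omega(n^2)}$$

uniformly over schedules.

There are only $(D!)^T=e^{o(n^2)}$ schedules. With probability tending to one, all of them satisfy $\|W\|^{2k}\ge F\ge m_k-\zeta$. Since $m_k^{1/(2k)}\to\Lambda_T(\mu)$, taking $k$ large and then $\zeta$ small completes the proof. ∎

### Proof of Lemma 3.2

*A negative moment.* Let $\xi$ be uniform on the unit sphere of a space of dimension at most $n$. Let $B$ be a linear map on that space with $\|B\|\le1$ and $\Phi=\|B\|_F^2>2K$. We claim that

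$$\mathbb E\|B\xi\|^{-2K}\le\Big(\frac n{\Phi-2K}\Big)^K.\tag{A4}$$

Let $g$ be standard Gaussian in that space, and let $\beta_i$ be the singular values of $B$. Since $1+2t\beta_i^2\ge(1+2t)^{\beta_i^2}$ for $t\ge0$,

$$\begin{aligned}\mathbb E\|Bg\|^{-2K}&=\frac1{\Gamma(K)}\int_0^\infty t^{K-1}\prod_i(1+2t\beta_i^2)^{-1/2}\,dt\\&\le\frac1{\Gamma(K)}\int_0^\infty t^{K-1}(1+2t)^{-\Phi/2}\,dt=\prod_{i=1}^K\frac1{\Phi-2i}.\end{aligned}$$

The length and direction of $g$ are independent, and $\mathbb E\|g\|^{-2K}\ge n^{-K}$ by Jensen's inequality. This proves (A4).

*Following $b$ trajectories.* Note that $K/2\le bT\le K$. Fix orthonormal vectors $y_1,\dots,y_b$, and define

$$y_{j+b}=P_{\lceil j/b\rceil}My_j,\qquad 1\le j\le bT.$$

Let $d_j$ be the distance from $y_j$ to the span of its predecessors, and let $q_j$ be the corresponding unit Gram–Schmidt vector. Put

$$L_j=\operatorname{span}\{Mq_i:i<j\}+P_{\lceil j/b\rceil}^{-1}\operatorname{span}\{y_i:i<j+b\},\qquad\gamma_j=\operatorname{dist}(Mq_j,L_j).$$

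Then $\dim L_j\le3K$. Since $My_j-d_jMq_j\in L_j$,

$$d_{j+b}\ge\operatorname{dist}(My_j,L_j)=d_j\gamma_j.$$

Estimate (A6) below shows inductively that all these distances are positive almost surely, so the $q_j$ are well defined.

We have $y_{bT+i}=Wy_i$ for $i\le b$. The volume spanned by these $b$ vectors is at most $\prod_{i\le b}\sigma_i(W)$ and at least $\prod_{i\le b}d_{bT+i}$. Therefore

$$\prod_{i=1}^b\sigma_i(W)\ge\prod_{j=1}^{bT}\gamma_j.\tag{A5}$$

*Conditioning.* Let $\mathcal F_j$ be generated by the vectors $\xi_i=Oq_i$ and $Mq_i=U\Sigma\xi_i$ for $i\le j$. Both $q_j$ and $L_j$ are $\mathcal F_{j-1}$-measurable.

Each value of $O$ or $U$ is revealed at a vector determined by the earlier values. Given $\mathcal F_{j-1}$, the two maps are therefore independent and uniform among the orthogonal maps consistent with the revealed values.

In particular, $\xi_j$ is uniform on the unit sphere of $\{\xi_i:i<j\}^\perp$. Let $\Pi$ project onto $\{\Sigma\xi_i:i<j\}^\perp$, and put $a=\|\Pi\Sigma\xi_j\|$. Removing one input or output direction from a contraction lowers its squared Frobenius norm by at most 1. So (A4) applies with $\Phi\ge n\rho^2-2K$, and

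$$\mathbb E[a^{-2K}\mid\mathcal F_{j-1}]\le\Big(\frac n{n\rho^2-4K}\Big)^K.$$

Now condition also on $\xi_j$. The component of $Mq_j$ in $\{Mq_i:i<j\}^\perp$ is $a\omega$, where $\omega$ is uniform on the unit sphere of that space. This space contains $L_j^\perp$, so $\gamma_j=a\|\operatorname{proj}_{L_j^\perp}\omega\|$. A second application of (A4), with $\Phi\ge n-3K$, gives

$$\mathbb E[\gamma_j^{-2K}\mid\mathcal F_{j-1}]\le\Big(\frac n{n\rho^2-4K}\cdot\frac n{n-5K}\Big)^K\le\big((1-\varepsilon/2)\rho\big)^{-2K}.\tag{A6}$$

Iterate (A6) and apply Markov's inequality to $\prod_j\gamma_j^{-2K}$. By (A5), the probability that (1) fails is at most

$$\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^{2KbT}\le e^{-\varepsilon KbT}\le e^{-\varepsilon K^2/2}.\qquad∎$$

### Proof of Theorem 3.3

We may assume $T_*\ge1$. There are fewer than $(2N)^{T_*}\le e^{\varepsilon K^2/2}$ schedules of length between 1 and $T_*$. By Lemma 3.2, some $M$ satisfies (1) for all of them. This proves part 1.

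For part 2, write $x_0=g/\sqrt n$ and $\gamma=((1-\varepsilon)\rho)^T$, and fix a schedule. Project $g$ onto the top $b$ right singular vectors of $W$. The projection has density at most $(2\pi)^{-b/2}$, and the unit ball of $\mathbb R^b$ has volume at most $(2\pi e/b)^{b/2}$. Hence (1) gives

$$\Pr(\|Wg\|\le R)\le\Big(\frac{\sqrt e\,R}{\sqrt b\,\gamma}\Big)^b.$$

For $R=\sqrt{b/e}\,(1-\varepsilon)^T\gamma$, this is $(1-\varepsilon)^{bT}\le e^{-\varepsilon K/2}$.

Condition on the seed and take a union bound over the outcomes of the rule. With probability at least $1-e^{-\varepsilon K/4}$, we obtain $\|x_T\|\ge R/\sqrt n$. The stated bound follows from $b\ge K/(2T)\ge\varepsilon n\rho^2/(40T)$ and $40e<121$. ∎

## Appendix B

### Proof of Lemma 4.3

*The transform as a largest root.* For a monic polynomial $\varphi$ with roots $b_1,\dots,b_n\ge0$, define

$$\mathcal T\varphi=\frac{n(1+w)\varphi-x\varphi'}{nw}=\varphi(x)\Big(1-\frac1{nw}\sum_i\frac{b_i}{x-b_i}\Big).$$

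This is the characteristic polynomial of $\operatorname{diag}(b_i)+zz^\top/(nw)$, where $z_i=\sqrt{b_i}$. It is therefore monic and real-rooted, and its largest root is $X_\varphi(w)$. The operator $\mathcal T$ is linear.

This description also shows that $S$ is continuous in the eigenvalues. As there are finitely many permutations, we may assume $B,C\succ0$.

*Random swaps.* A random swap equals a fixed transposition with some probability $\theta$, and the identity otherwise. A uniform permutation is a product of independent random swaps [11].

To see this, first permute $\{1,\dots,D-1\}$ uniformly, by induction. Then apply $(j,j-1)$ with probability $(j-1)/j$, for $j=D,D-1,\dots,2$. The second stage sends $D$ to a uniform position, so the product is uniform.

*Real roots.* Let $Q$ be any product of independent random swaps. We claim that

$$\varphi_Z(x)=\mathbb E\det\big(xI-C^{1/2}QZQ^\top C^{1/2}\big)$$

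is real-rooted for every symmetric $Z$. This is clear for $Q=I$. Assume it for $Q$, and append a random swap on the right. Its transposition acts on $V$ as a reflection $J$, and the new polynomial is $(1-\theta)\varphi_Z+\theta\varphi_{JZJ}$.

Expanding the reflection shows that $JZJ-Z=ab^\top+ba^\top$ for some vectors $a,b$. This can be rewritten as $uu^\top-vv^\top$. Put

$$Y=Z+uu^\top=JZJ+vv^\top.$$

Determinants are affine under rank-one updates, so $\varphi_{Y-tyy^\top}=\varphi_Y+t\psi_y$ for every vector $y$ and real $t$. If $y\ne0$, then $\psi_y$ has degree $n-1$ and leading coefficient $\mathbb E\|C^{1/2}Qy\|^2>0$.

For such $y$, the function $r_y=\psi_y/\varphi_Y$ is analytic and nonconstant on the upper half-plane. It takes no nonzero real value there, since otherwise some $\varphi_Y+t\psi_y$ would have a nonreal root. Its image is open, so it omits 0 as well. The image is also connected, and the behavior at infinity then forces $\operatorname{Im}r_y<0$. Setting $r_0=0$, we have

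$$(1-\theta)\varphi_Z+\theta\varphi_{JZJ}=\varphi_Y\big(1+(1-\theta)r_u+\theta r_v\big).$$

The last factor either equals 1 or has negative imaginary part. So this real polynomial has no root in the upper half-plane, which proves the claim.

If $Z\succ0$, the roots of $\varphi_Z$ are positive, because every determinant in the average has sign $(-1)^n$ for $x\le0$.

*Choosing the swaps.* Write a uniform permutation as a product of random swaps, and fix them one at a time from the right. At each stage, the conditional expected characteristic polynomial is a convex combination of two polynomials. By the claim, all convex combinations of those two have positive roots.

Lemma 4.1 therefore applies to their images under $\mathcal T$, and one of the two choices does not increase $X(w)$. We end with a permutation $P$ such that

$$S_{C^{1/2}PBP^\top C^{1/2}}(w)\le S_{\bar\varphi}(w),\tag{B1}$$

where $\bar\varphi$ is the expected characteristic polynomial under a uniform permutation.

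*Computing the average.* Each exterior power $\wedge^kV$ is an irreducible representation of the symmetric group [22, Proposition 3.12]. Write $e_k(B)=\operatorname{tr}\wedge^kB$. For uniform $Q$, Schur's lemma gives

$$\mathbb E\big[\wedge^k(QBQ^\top)\big]=\frac{e_k(B)}{\binom nk}I,\qquad\text{so}\qquad\mathbb E\,e_k(CQBQ^\top)=\frac{e_k(C)e_k(B)}{\binom nk}.$$

Thus $\bar\varphi=\det(xI-C)\boxtimes_n\det(xI-B)$. Lemma 4.2 and (B1) finish the proof. ∎

### Proof of Theorem 4.4

We may assume $M\ne0$. Set

$$C=M^\top M,\qquad B_1=MM^\top,\qquad B_{t+1}=MP_tB_tP_t^\top M^\top.$$

The matrix $B_{t+1}$ has the same eigenvalues as $C^{1/2}P_tB_tP_t^\top C^{1/2}$. Choosing each $P_t$ by Lemma 4.3 gives $S_{B_T}(w)\le S_{\mu_\sigma}(w)^T$. Since $\|W\|^2=\|B_T\|\le X_{B_T}(w)$, this proves (2).

The first bound in (3) follows once we show that, for every finitely supported $\nu\ne\delta_0$,

$$\inf_{w>0}(1+1/w)S_\nu(w)^T\le\Lambda_T(\nu)^2.\tag{B2}$$

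On $(\Lambda_T(\nu)^2,\infty)$, the function $x\mapsto\int\frac b{x-b}\,d\nu^{\boxtimes T}(b)$ is analytic with negative derivative. It maps this interval onto some $(0,w_*)$, where $w_*\le\infty$.

By Voiculescu's multiplicativity of the S-transform [15, Lecture 18], its inverse equals $(1+1/w)S_\nu(w)^T$ for small $w>0$. Both functions are real analytic on $(0,w_*)$, so they agree throughout. Letting $w\uparrow w_*$ proves (B2).

For the second bound, put $\beta=\|M\|^2$. Definition 2.4 gives $w\le\rho^2/(X_{\mu_\sigma}(w)-\beta)$, and hence

$$S_{\mu_\sigma}(w)\le\frac{\rho^2+\beta w}{1+w}.$$

For $T\ge2$, take $w=\rho^2/(\beta(T-1))$. Then (2) yields

$$\|W\|^2\le\frac{(\rho^2+\beta w)^T}{w}=T\Big(\frac T{T-1}\Big)^{T-1}\beta\rho^{2T-2}\le eT\beta\rho^{2T-2}.$$

The case $T=1$ is immediate. ∎

### Proof of Theorem 4.5

Theorem 3.1 gives the lower bounds. It remains to show that $\limsup_n\mathcal V_T(\sigma^{(n)})\le\Lambda_T(\mu)$.

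Write $\mu_n=\mu_{\sigma^{(n)}}$. For $\zeta>0$, let $\nu$ be the law of $\zeta(\lfloor b/\zeta\rfloor+1)$ with $b\sim\mu$. This law has finite support. Fix $w>0$ and put $x=X_\nu(w)$, which exceeds $\max\operatorname{supp}\mu$. The hypotheses give

$$\int\frac b{x-b}\,d\mu_n(b)\longrightarrow\int\frac b{x-b}\,d\mu(b)<w.$$

Thus $S_{\mu_n}(w)\le S_\nu(w)$ for large $n$. Applying (2), taking the infimum over $w$, and using (B2), we obtain

$$\limsup_n\mathcal V_T(\sigma^{(n)})\le\Lambda_T(\nu).$$

Finally, take the operators $h_t$ of Definition 2.3 to be positive. Rounding $h_t^2$ as above preserves freeness and changes $h_t$ by at most $\sqrt\zeta$ in norm. Hence $\Lambda_T(\nu)\to\Lambda_T(\mu)$ as $\zeta\to0$. ∎
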